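\documentclass[12pt,a4paper]{article}
\usepackage{times}
\usepackage{fullpage}
\usepackage{amsthm,amsmath,amssymb}

\newcommand{\eqdf}{\triangleq}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pE}{\widetilde{\mathbb{E}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calQ}{\mathcal{Q}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\SA}{\mathrm{SA}}
\newcommand{\PML}{P_{\mathrm{ML}}}
\newcommand{\PLP}{P_{\mathrm{LP}}}

\newtheorem{definition}{Definition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}

\begin{document}

\title{Local-Optimality Without Girth: Polynomial-Size LP Decoders\\
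for All Bounded-Degree Tanner Codes at Low Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Guarantees for linear-programming (LP) decoding of codes on sparse
graphs have relied on large girth or on expansion. We remove both
assumptions by strengthening the linear program. Let $D$ be the product
of the maximum left and right degrees of a Tanner graph with $N$
variable nodes. Fix $D$ and a memoryless binary-input symmetric channel
with finite log-likelihood ratios and Bhattacharyya parameter below
$1/(\e D)$. Then every code on such a graph has an explicit LP decoder
of polynomial size whose word error probability exceeds that of
maximum-likelihood decoding by at most any prescribed inverse
polynomial, ties being counted as errors. At a sufficiently small
constant noise level the size is $N^{1+\epsilon}$, and logarithmic
minimum distance alone implies an inverse polynomial error bound.

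The program enforces consistency on connected sets of $O(\log N)$ bits.
Weaker relaxations can fail. On every binary symmetric channel, some
asymptotically good LDPC codes require $\Omega(\log N)$ levels of the
Sherali--Adams hierarchy. The standard LP decoder can correct an almost
linear number of worst-case errors and still have threshold zero.
\end{abstract}

\section{Introduction}\label{sec:intro}

Linear-programming (LP) decoding, due to Feldman, Wainwright and
Karger~\cite{FWK05}, replaces the convex hull of a code by a polytope
with a short description. The polytope is fixed in advance, and the
channel output determines only the objective function. For codes on
sparse graphs, proofs that this decoder tolerates a constant noise level
use either expansion~\cite{FMSSW07,FS05,DDKW08} or large
girth~\cite{KV06,ADS09,HE11}. Even and Halabi~\cite{EH12} reduced the
second approach to a local-optimality condition on paths. They obtained
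inverse polynomial error bounds for Tanner codes with logarithmic girth,
even variable degrees and even-weight local codes. The girth enters only
in the last step of their argument, and they asked for bounds that go
beyond it.

Maximum-likelihood (ML) decoding needs neither girth nor expansion.
Bounded degrees and logarithmic minimum distance already give a positive
threshold, by a union bound over connected sets of
bits~\cite{KP13,Got14}. We show that a linear program of polynomial size
does as well as ML decoding throughout the range of this union bound, on
every Tanner graph of bounded degree.

Let $D$ be the product of the maximum left and right degrees. We define
the \emph{cluster polytope} $\calQ_k$ of order $k$, which has a linear
program of size at most $N\cdot2^{4Dk}$. The graph and the local codes
are arbitrary. The channel is memoryless, binary-input and
output-symmetric, with finite log-likelihood ratios and Bhattacharyya
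parameter $B$. Ties are counted as decoding errors. Our main result
(Theorem~\ref{thm:main} and Corollary~\ref{cor:main}) is that, for fixed
$D$, $A>0$ and $B<1/(\e D)$, some $k=O(\log N)$ gives
\[
\Pr\{\text{LP decoding over }\calQ_k\text{ fails}\}
\leqslant\Pr\{\text{ML decoding fails}\}+N^{-A}.
\]
On the binary symmetric channel (BSC) this covers all crossover
probabilities $p\leqslant(2\e D)^{-2}$. If $B$ is a small enough constant,
the size of the program is $N^{1+\epsilon}$.

\medskip\noindent
The proof follows the outline of~\cite{ADS09,EH12}, with a new argument
in place of the lifting to graph covers.
\begin{enumerate}
\item The deviations are connected sets of variable nodes, called
  clusters. A codeword is locally optimal if it is better than the
  nearby codewords and every large cluster has positive cost with a
  small margin.
\item Inside the support of a difference of two words, negative costs
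  are moved onto positive costs by a water-filling process.
\item The final water level at a node can be computed by reading the
  neighborhood of one adaptively chosen cluster of size $O(\log N)$
  (Lemma~\ref{lemma:locality}). This is the main step. A bound of
  $\log^2N$ would give only quasi-polynomial size, and a large margin in
  step~1 would cost a power of $D$ in the noise level.
\item Functions computed in this way are visible to the linear program.
  This yields a decomposition lemma for all points of $\calQ_k$, and so
  local-optimality implies LP-optimality.
\item Every node of a cluster is counted once. The costs are therefore
  independent, and a union bound applies whatever the girth is.
\end{enumerate}

The decomposition lemma has two further consequences. The first is
stability, in the same noise range (Theorem~\ref{thm:stable}). If the
minimum distance is a large enough multiple of $\log N$, then with high
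probability $t$ adversarial flips on top of the BSC noise leave only
$O(t)$ bit errors. If the minimum distance is a large enough constant,
then a program of linear size attains any prescribed positive bit error
rate. The second consequence (Theorem~\ref{thm:nearest}) is that for
$p\leqslant\frac12(2\e D)^{-4}$ the program finds a nearest codeword with
high probability, even if this is not the transmitted one. This applies
to quantum LDPC codes.

We also show that the polytope has to be changed. For the fundamental
polytope of~\cite{FWK05}, not even an almost linear worst-case
correction radius implies a positive threshold
(Theorem~\ref{thm:pseudo}). Moreover, on some asymptotically good LDPC
codes the Sherali--Adams hierarchy needs level
$\Omega(\log N/\log(1/p))$ (Theorem~\ref{thm:SA}). For small $p$ this
matches the order that we use. We prove no lower bound for arbitrary
linear programs.

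The closest algorithmic result is the recent minimum-weight decoder for
general quantum LDPC codes of~\cite{MW26}, which runs in expected linear
time at low noise. Efficient decodability by itself is therefore not our
contribution. An efficient algorithm need not yield a small polytope, as
the matching problem shows~\cite{Rot17}. What is new here, to our
knowledge, is that one small polytope serves for almost all channel
outputs, together with the stability that this implies. The polytope
$\calQ_k$ is a sparse part of the Sherali--Adams hierarchy~\cite{SA90}.
Relaxations on chosen regions are common for graphical
models~\cite{WJ08}, and merging check nodes to tighten LP decoding was
studied in~\cite{BG11}. Our water-filling process is a divisible variant
of parking~\cite{KW66} and of the growth model of~\cite{DF91}. The lower
bound uses the construction of Grigoriev and
Schoenebeck~\cite{Gri01,Sch08}. Hierarchy lower bounds for random LDPC
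codes, at noise levels above a constant, were proved by Ghazi and
Lee~\cite{GL15}.

\paragraph{Organization.}
Section~\ref{sec:prelim} defines the cluster polytope.
Section~\ref{sec:cert} carries out steps 1--4, and
Section~\ref{sec:prob} carries out step~5. Section~\ref{sec:lower}
contains the two negative results. Quantum codes and the range of the
noise are discussed in Section~\ref{sec:discussion}, and open questions
appear in Section~\ref{sec:conclusions}.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Tanner codes.}
A Tanner graph is a bipartite graph between variable nodes
$\calV=\{1,\ldots,N\}$ and local-code nodes. Each local-code node carries
a \emph{local code}, that is, a set of permitted binary assignments to
its neighbors. The Tanner code $\calC\subseteq\{0,1\}^N$ consists of the
words that satisfy all local codes. Linearity is not assumed. An LDPC
code is a Tanner code of bounded degree whose local codes are single
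parity checks. Let $D\geqslant2$ be the product of the maximum degrees on
the two sides.

For $f\in\R^N$ and $S\subseteq\calV$, write $f(S)\eqdf\sum_{v\in S}f_v$,
and let $\one_S$ be the characteristic vector of $S$. For real $t$, let
$t^+\eqdf\max\{t,0\}$ and $t^-\eqdf\max\{-t,0\}$.

\paragraph{Graph terminology.}
Two variable nodes are \emph{adjacent} if they share a local-code node.
A \emph{cluster} is a nonempty set of variable nodes that is connected
under this relation. The \emph{components} of $X\subseteq\calV$ are the
maximal clusters contained in $X$. Let $\overline U$ consist of $U$ and
all nodes adjacent to it, so that $|\overline U|\leqslant D|U|$. At most
$(\e D)^{j-1}$ clusters of size $j$ contain a given node (see,
e.g.,~\cite[Lemma~2]{Got14}).

\begin{proposition}\label{prop:switch}
Let $x,x'\in\calC$, and let $K$ be a component of
$\{v\mid x_v\neq x'_v\}$. Then $x\oplus\one_K\in\calC$.
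\end{proposition}
\begin{proof}
The neighbors of a local-code node meet at most one component. On these
neighbors, $x\oplus\one_K$ therefore agrees either with $x$ or with $x'$.
\end{proof}

\paragraph{Decoding over memoryless channels.}
We consider memoryless binary-input output-symmetric (MBIOS) channels,
and assume throughout that the log-likelihood ratios (LLRs)
$\lambda_v\eqdf\ln\frac{f(y_v|0)}{f(y_v|1)}$ are finite, as on the BSC and
the Gaussian channel. If $x$ is transmitted, then the signed LLRs
$\ell_v\eqdf(-1)^{x_v}\lambda_v$ are independent and satisfy
\begin{equation}\label{eq:moments}
\E\,\e^{-\ell_v/2}=B,\qquad \E\,\e^{-\ell_v}\leqslant1.
\end{equation}
Here $B$ is the Bhattacharyya parameter; on the BSC, $B=2\sqrt{p(1-p)}$.
ML decoding minimizes $\langle\lambda,\cdot\rangle$ over $\calC$. LP
decoding minimizes it over a polytope that contains $\calC$. A decoder
\emph{fails} if the transmitted codeword is not the unique minimizer.
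The \emph{fundamental polytope} $\calP$ consists of the points of
$[0,1]^N$ whose restriction to each local code lies in the convex hull
of that local code.

\paragraph{The cluster polytope.}
For $R\subseteq\calV$ and $\sigma\in\{0,1\}^R$, the \emph{cylinder}
$I_{R,\sigma}:\{0,1\}^N\to\{0,1\}$ is the indicator function of the words
that equal $\sigma$ on $R$.

\begin{definition}[cluster polytope]\label{def:polytope}
Let $\calF$ be a family of subsets that covers $\calV$. A
\emph{pseudo-expectation} for $\calF$ is a linear functional $\pE$ on the
span of the cylinders $I_{R,\sigma}$, $R\in\calF$, such that
$\pE\,1=1$, $\pE\,I_{R,\sigma}\geqslant0$, and $\pE\,I_{R,\sigma}=0$
whenever $\sigma$ violates a local code all of whose variable nodes lie
in $R$. Let $\calQ(\calF)$ be the set of vectors
$(\pE\,z_1,\ldots,\pE\,z_N)$ obtained in this way, where $z_v$ is the
$v$th coordinate function. Define
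\[
\calQ_k\eqdf\calQ\big(\{\overline U\mid U\text{ is a cluster},\
|U|\leqslant k\}\big),\qquad
\SA_r\eqdf\calQ\big(\{R\mid |R|\leqslant r\}\big).
\]
\end{definition}

We call $\SA_r$ the Sherali--Adams relaxation of level $r$. The
definition gives
$\mathrm{conv}(\calC)\subseteq\SA_{Dk}\subseteq\calQ_k\subseteq\calP$.

To write $\calQ_k$ as a linear program, use one variable for
$\pE\prod_{v\in T}z_v$ whenever $T$ is contained in a set of the family,
and expand each cylinder as a multilinear polynomial. There are at most
$N(\e D)^k$ clusters. Each contributes at most $2^{Dk}$ constraints with
at most $2^{Dk}$ terms, and all coefficients are $\pm1$. The \emph{size}
of the program, meaning its number of nonzero coefficients, is therefore
at most
\begin{equation}\label{eq:size}
N(\e D)^k4^{Dk}\leqslant N\cdot2^{4Dk}.
\end{equation}

\section{A Cluster-Based Certificate for an Optimal Codeword}
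\label{sec:cert}

In this section $h\geqslant1$ is an integer and $0<\delta\leqslant1$. We
split a cost vector $c\in\R^N$ as $c=b-a$, where
\[
a_v\eqdf1+c_v^-\quad\text{(the \emph{supply} of $v$)},\qquad
b_v\eqdf1+c_v^+\quad\text{(the \emph{capacity} of $v$)}.
\]

\begin{definition}[positivity on clusters]\label{def:positive}
A \emph{violation} for $c$ is a pair $(u,W)$, where $W$ is a cluster and
$u\in W$, such that
\[
a(W)\geqslant h\qquad\text{and}\qquad
b(W\setminus\{u\})\leqslant(1+\delta)\,a(W).
\]
The vector $c$ is \emph{$(h,\delta)$-positive} if it has no violation.
\end{definition}

Thus large clusters must have positive cost, with a relative margin
$\delta$ and with one node to spare.

\begin{definition}[cluster-based local-optimality]\label{def:LO}
Let $x\in\calC$, $\lambda\in\R^N$ and $\ell_v=(-1)^{x_v}\lambda_v$. Let
$\calK_h(x)$ be the set of clusters $K$ with $|K|<h$ and
$x\oplus\one_K\in\calC$. The codeword $x$ is \emph{$(h,\delta)$-locally
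optimal w.r.t.\ $\lambda$} if
\begin{enumerate}
\item[(i)] $\ell(K)>0$ for every $K\in\calK_h(x)$, and
\item[(ii)] there are $L>0$ and an $(h,\delta)$-positive vector $c$ with
  $\ell_v>Lc_v$ for all $v$.
\end{enumerate}
\end{definition}

Condition~(i) holds if $x$ is the unique ML codeword, and it is vacuous
if the minimum distance is at least $h$. Condition~(ii) does not involve
the local codes.

\subsection{Local Functions}

Fix $x\in\calC$ and identify every word $z\in\{0,1\}^N$, codeword or not,
with the set $X=\{v\mid z_v\neq x_v\}$.

\begin{definition}[local function]
A real function $f$ of $X\subseteq\calV$ is \emph{$k$-local at $u$} if
each $X$ can be assigned a cluster $U(X)\ni u$ of size at most $k$ such
that the following holds. Whenever $X'$ agrees with $X$ on
$\overline{U(X)}$, we have $U(X')=U(X)$ and $f(X')=f(X)$.
\end{definition}

The next proposition is the usual expansion of a decision tree into its
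leaves.

\begin{proposition}\label{prop:local}
Let $f$ be $k$-local at $u$. If $f\geqslant0$, then $\pE f$ is defined and
nonnegative for every pseudo-expectation of $\calQ_k$. If $f'$ is
$k'$-local at $u$, then $ff'$ is $(k+k')$-local at $u$.
\end{proposition}
\begin{proof}
Assign to $X$ the cylinder of all $X'$ that agree with $X$ on
$\overline{U(X)}$. Every member of this cylinder is assigned the same
cylinder. Hence these cylinders partition $\{0,1\}^N$, and $f$ is constant
on each of them. A nonnegative $f$ is thus a conical combination of
cylinders from Definition~\ref{def:polytope}. For the product, use the
union of the two clusters, which both contain $u$.
\end{proof}

For $v\in X$, the \emph{route} of $v$ is the following enumeration
$v_1,v_2,\ldots$ of its component in $X$. We set $v_1=v$, and $v_{j+1}$ is
the smallest node of $X\setminus\{v_1,\ldots,v_j\}$ adjacent to one of
$v_1,\ldots,v_j$. Every prefix of a route is a cluster. The next node, or
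its absence, is determined by $X\cap\overline{\{v_1,\ldots,v_j\}}$.

Let $g_u(X)$ be $1$ if $u$ lies in a component of $X$ with at least $h$
nodes, and $0$ otherwise. Then $g_u$ is $h$-local at $u$. Indeed, take
$U(X)=\{u\}$ if $u\notin X$, and otherwise take the route of $u$ truncated
after $h$ nodes.

\subsection{Water-Filling Is Local}

Fix a cost vector $c=b-a$ and a set $X$. For $T\subseteq\calV$, the
\emph{$T$-process} is defined as follows. Each node $v$ is a vessel of
capacity $b_v$, initially empty. The nodes $v\in T\cap X$ act in
increasing order. Node $v$ pours $a_v$ units of water along its route:
into $v_1$ until it is full, then into $v_2$, and so on. If the entire
component is full, the remaining water is discarded. Let
$\varphi_T(v)$ be the final level at $v$, and let $F_T$ be the final set of
full nodes.

\begin{proposition}\label{prop:water}
The process has the following properties.
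\begin{enumerate}
\item[(a)] $\varphi_T(\calV)\leqslant a(T)$, and every component of $F_T$
  meets $T$.
\item[(b)] If $T'\subseteq T$, then $\varphi_{T'}\leqslant\varphi_T$ at
  every node.
\item[(c)] Changing $X$ outside $\overline{T\cup F_T}$ does not change
  $\varphi_{T'}$ for any $T'\subseteq T$.
\item[(d)] If $\overline S\setminus S$ is disjoint from $F_\calV$, then
  $\varphi_S=\varphi_\calV$ on $S$.
\end{enumerate}
\end{proposition}
\begin{proof}
(a) The first claim is conservation of water. A full node has received
water from some $v\in T$, and all earlier nodes on the route of $v$ are
full as well.

(b) When $v$ acts on levels $\varphi$, the level of $v_j$ becomes
\[
\min\Big\{b_{v_j},\ \varphi(v_j)+
\Big(a_v-\sum_{i<j}\big(b_{v_i}-\varphi(v_i)\big)\Big)^{\!+}\Big\}.
\]
This is nondecreasing in $\varphi$ and at least $\varphi(v_j)$. Induction
on the acting node proves the claim.

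(c) The $T'$-process inspects only $X\cap T'$ and the continuations of
route prefixes that are full. By~(b), these prefixes lie in $F_T$.

(d) By~(b), no node of $\overline S\setminus S$ ever becomes full in
either process. Water poured by $v\notin S$ cannot enter $S$, because the
first node of $S$ on its route is preceded by a node of
$\overline S\setminus S$. Water poured by $v\in S$ cannot pass the first
node of its route outside $S$, because that node lies in
$\overline S\setminus S$. Its effect on $S$ thus depends only on the levels
in $S$. By induction, the two processes agree on $S$ at all times.
\end{proof}

The level at $u$ may be raised by distant nodes, and each of these may in
turn be displaced by others. The following lemma shows that all these
influences can be traced inside a small cluster, for every $X$.

\begin{lemma}[locality of water-filling]\label{lemma:locality}
If $c$ is $(h,\delta)$-positive, then for every node $u$ the function
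$X\mapsto\varphi_\calV(u)$ is $(2h/\delta)$-local at $u$.
\end{lemma}

\begin{proof}
Call a cluster $S\ni u$ a \emph{threat} to $T\subseteq\calV$ if
\begin{equation}\label{eq:threat}
\sum_{v\in S\setminus\{u\}}\big(b_v-\varphi_{T\cap S}(v)\big)
<a(S\setminus T).
\end{equation}
In words, the supply of $S$ that lies outside $T$ could fill the remaining
room in $S$ and reach $u$. The terms on the left are nonnegative, so a
threat is not contained in $T$.

Start with $T_0=\emptyset$. As long as there is a threat to $T_{j-1}$, let
$S_j$ be the first one in a fixed ordering of all clusters, and put
$T_j\eqdf T_{j-1}\cup S_j$. The procedure stops at some set $T=T_J$. Define
\[
U(X)\eqdf\{u\}\cup T\cup F_T .
\]
This is a cluster by Proposition~\ref{prop:water}(a). By
Proposition~\ref{prop:water}(c), every $X'$ that agrees with $X$ on
$\overline{U(X)}$ gives the same run, the same cluster, and the same value
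$\varphi_T(u)$. It remains to prove that $\varphi_T(u)=\varphi_\calV(u)$
and to bound $|U(X)|$.

\medskip\noindent\emph{The level is correct.}
Suppose that $\varphi_T(u)<\varphi_\calV(u)$. Then $u\in X$. Let $S$ be the
component of $u$ in $F_\calV\cup\{u\}$; it lies in one component of $X$. By
Proposition~\ref{prop:water}(d), we have $\varphi_S(u)=\varphi_\calV(u)$,
and $\varphi_S(v)=b_v$ for $v\in S\setminus\{u\}$. The node $u$ is not full
at the end of the $(T\cap S)$-process, so this process discards no water.
Since $\varphi_S\geqslant\varphi_{T\cap S}$ everywhere,
\[
\sum_{v\in S}\big(\varphi_S(v)-\varphi_{T\cap S}(v)\big)
\leqslant\varphi_S(\calV)-\varphi_{T\cap S}(\calV)
\leqslant a(S)-a(T\cap S)=a(S\setminus T).
\]
The term $v=u$ is strictly positive. Hence $S$ is a threat to $T$, a
contradiction.

\medskip\noindent\emph{The cluster is small.}
If $J=0$, then $U(X)=\{u\}$. Otherwise $u\in T$. All supplies and
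capacities are at least $1$, so
\begin{equation}\label{eq:U}
|U(X)|\leqslant|T|+|F_T|\leqslant2a(T).
\end{equation}
The sets $Y_j\eqdf S_j\setminus T_{j-1}$ partition $T$. The supply of $Y_j$
may be used twice in the inequalities~\eqref{eq:threat}: on the right for
$S_j$, and on the left for later threats. We choose a subfamily in which
little supply is used twice.

Scan $j=J,J-1,\ldots,1$. Let $W_{>j}$ be the union of the sets $S_i$ with
$i>j$ that have been selected, and \emph{select} $j$ if
\[
a(Y_j\cap W_{>j})\leqslant\delta\,a(Y_j).
\]
Let $\Sigma$ be the set of selected indices; it contains $J$. Put
\[
W\eqdf\bigcup_{j\in\Sigma}S_j,\qquad
Y\eqdf\bigcup_{j\in\Sigma}Y_j,\qquad
P\eqdf\bigcup_{j\in\Sigma}(S_j\cap T_{j-1}).
\]
Then $W=P\cup Y$ is a cluster that contains $u$. Whether or not $j$ is
selected, we have $a(Y_j\cap W)\geqslant\delta\,a(Y_j)$. Therefore
\begin{equation}\label{eq:Wlarge}
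a(W)\geqslant\delta\,a(T).
\end{equation}
The set $Y_j$ is disjoint from $T_{i-1}$ for $i\leqslant j$, so
$Y_j\cap P\subseteq W_{>j}$. Summing the selection rule over $\Sigma$ gives
$a(P\cap Y)\leqslant\delta\,a(W)$. For $j\in\Sigma$ we also have
$\varphi_{T_{j-1}\cap S_j}\leqslant\varphi_P$, by
Proposition~\ref{prop:water}(b). Every node of $W$ belongs to a selected
$S_j$, and hence
\begin{align*}
b(W\setminus\{u\})
&\leqslant\varphi_P(\calV)+\sum_{j\in\Sigma}\
 \sum_{v\in S_j\setminus\{u\}}\big(b_v-\varphi_{T_{j-1}\cap S_j}(v)\big)\\
&\leqslant a(P)+a(Y)=a(W)+a(P\cap Y)\leqslant(1+\delta)\,a(W).
\end{align*}
Since $(u,W)$ is not a violation, $a(W)<h$. Now \eqref{eq:U}
and~\eqref{eq:Wlarge} give $|U(X)|<2h/\delta$.
\end{proof}

\subsection{Local-Optimality Implies LP-Optimality}

\begin{lemma}[decomposition]\label{lemma:decomposition}
Let $k\geqslant3h/\delta$, $x\in\calC$ and $\omega\in\calQ_k$. The vector
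$\xi$ with $\xi_v=|\omega_v-x_v|$ can be written as
\[
\xi=\sum_{K\in\calK_h(x)}\alpha_K\one_K+\beta,
\]
where $\alpha_K\geqslant0$, $\beta\geqslant0$, and
$\langle c,\beta\rangle\geqslant0$ for every $(h,\delta)$-positive
vector $c$.
\end{lemma}
\begin{proof}
Let $\pE$ be a pseudo-expectation that gives $\omega$. For a cluster $K$,
let $I_K$ be the indicator of $X\cap\overline K=K$, that is, of the event
that $K$ is a component of $X$. For every $X$ and $v$,
\[
(\one_X)_v=\sum_{K\ni v,\ |K|<h}I_K(X)+g_v(X).
\]
Apply $\pE$, and put $\alpha_K\eqdf\pE\,I_K\geqslant0$ and
$\beta_v\eqdf\pE\,g_v\geqslant0$. The left side becomes $\xi_v$. If
$x\oplus\one_K\notin\calC$, then this word violates a local code that
involves a node of $K$. All variable nodes of that local code lie in
$\overline K$, so $\alpha_K=0$. This proves the formula for $\xi$.

Let $c$ be $(h,\delta)$-positive. A component $K$ of $X$ with
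$|K|\geqslant h$ has $a(K)\geqslant h$, and hence $b(K)>a(K)$. The
$\calV$-process therefore discards no water in $K$, and
$\varphi_\calV(K)=a(K)$. Summing over these components gives the identity
\[
\sum_{v}c_v\,g_v(X)=\sum_{u}g_u(X)\cdot\big(b_u-\varphi_\calV(u)\big)
\qquad\text{for all }X\subseteq\calV.
\]
The $u$th summand on the right is nonnegative. By
Lemma~\ref{lemma:locality} and Proposition~\ref{prop:local} it is
$(h+2h/\delta)$-local at $u$, and $h+2h/\delta\leqslant k$. Applying $\pE$
gives $\langle c,\beta\rangle\geqslant0$.
\end{proof}

\begin{theorem}[local-optimality implies LP-optimality]\label{thm:LP}
Let $k\geqslant3h/\delta$. If $x$ is $(h,\delta)$-locally optimal w.r.t.\
$\lambda$, then $x$ is the unique minimizer of
$\langle\lambda,\cdot\rangle$ over $\calQ_k$. In particular, it is the
unique ML codeword.
\end{theorem}
\begin{proof}
Let $\omega\in\calQ_k$ with $\omega\neq x$. By
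Lemma~\ref{lemma:decomposition},
\[
\langle\lambda,\omega-x\rangle=\langle\ell,\xi\rangle
=\sum_{K\in\calK_h(x)}\alpha_K\,\ell(K)+\langle\ell,\beta\rangle .
\]
The sum is nonnegative. If $\beta\neq0$, then
$\langle\ell,\beta\rangle>L\langle c,\beta\rangle\geqslant0$. If $\beta=0$,
then some $\alpha_K$ is positive, and so is the sum.
\end{proof}

\section{Probabilistic Analysis of Cluster-Based Local-Optimality}
\label{sec:prob}

Let an arbitrary codeword $x$ be transmitted over an MBIOS channel with
finite LLRs and $B<1/(\e D)$. Choose $0<\delta<1/6$ so small that
$\e D\,B^{1-6\delta}<1$, and let $h\geqslant4/\delta$. Define
\begin{equation}\label{eq:eta}
\eta\eqdf\frac{N\cdot B^{\delta h/2-2}}{1-\e D\,B^{1-6\delta}},\qquad
L\eqdf\ln\frac1B>1,\qquad c_v\eqdf\frac{\ell_v}{L}-\delta .
\end{equation}

\begin{lemma}\label{lemma:union}
Let $M$ be the union of the clusters $W$ over all violations $(u,W)$ for
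$c$. Then $\Pr\{M\neq\emptyset\}\leqslant\eta$ and
$\E\,a(M)\leqslant h\eta$.
\end{lemma}
\begin{proof}
For a cluster $W$ and $u\in W$, let
\[
\Psi(u,W)\eqdf\exp\Big(\frac L2\big[(1+2\delta)\,a(W)-b(W\setminus\{u\})
-\delta h\big]\Big).
\]
For a violation we have
$\Psi(u,W)\geqslant\exp\big(\frac{L\delta}2(a(W)-h)\big)\geqslant
a(W)/h\geqslant1$, because $L\delta/2\geqslant1/h$. It thus suffices to
show that $\sum_{u,W}\E\,\Psi(u,W)\leqslant\eta$.

The variable $\Psi(u,W)$ is $B^{\delta h/2}$ times a product of independent
factors, one for each node of $W$. We use
$a_v\leqslant1+\delta+\ell_v^-/L$ and, by~\eqref{eq:moments},
$\E\,\e^{\ell_v^-}\leqslant2\leqslant1/B$. The factor of a node $v\neq u$
is
\[
\exp\Big(-\frac{Lc_v}2+L\delta a_v\Big)
\leqslant B^{-2\delta}\,\e^{-\ell_v/2+\delta\ell_v^-}
\leqslant B^{-2\delta}\big(\e^{-\ell_v/2}\big)^{1-2\delta}
\big(\e^{\ell_v^-}\big)^{2\delta}.
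\]
By H\"older's inequality its expectation is at most $B^{1-6\delta}$. The
factor of $u$ is $\exp\big(L(\frac12+\delta)a_u\big)\leqslant
B^{-1}\e^{\ell_u^-}$, whose expectation is at most $B^{-2}$. Therefore
\[
\sum_{u,W}\E\,\Psi(u,W)\leqslant N\,B^{\delta h/2-2}
\sum_{j\geqslant1}\big(\e D\,B^{1-6\delta}\big)^{j-1}=\eta.\qedhere
\]
\end{proof}

Let $\PML$ and $\PLP(k)$ be the failure probabilities of ML decoding and
of LP decoding over $\calQ_k$.

\begin{theorem}\label{thm:main}
Consider any Tanner code with degree product $D$ and any MBIOS channel
with finite LLRs. Let $0<\delta<1/6$ satisfy $\e D\,B^{1-6\delta}<1$, and
let $h\geqslant4/\delta$ and $k\geqslant3h/\delta$ be integers. Then, for
every transmitted codeword,
\[
\PLP(k)\leqslant\PML+\frac{N\cdot B^{\delta h/2-2}}{1-\e D\,B^{1-6\delta}}.
\]
\end{theorem}
\begin{proof}
If ML decoding succeeds, then condition~(i) of Definition~\ref{def:LO}
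holds. If $M=\emptyset$, then condition~(ii) holds with $L$ and $c$
from~\eqref{eq:eta}. Apply Theorem~\ref{thm:LP} and
Lemma~\ref{lemma:union}.
\end{proof}

\begin{corollary}\label{cor:main}
Fix $D$ and $A>0$, and consider Tanner codes with degree product at most
$D$ on MBIOS channels with finite LLRs.
\begin{enumerate}
\item[(a)] For every fixed $B<1/(\e D)$ there is $k=O(\log N)$ with
  $\PLP(k)\leqslant\PML+N^{-A}$. The program has polynomial size.
\item[(b)] For every $\epsilon>0$ there is $B_0>0$ such that, for
  $B\leqslant B_0$ and large $N$, the same bound holds with a program of
  size at most $N^{1+\epsilon}$.
\item[(c)] For all $\epsilon,\kappa>0$ there is $B_0>0$ such that, for
  $B\leqslant B_0$ and large $N$, every such code of minimum distance at
  least $\kappa\log N$ has $\PLP(k)\leqslant2N^{-A}$ with a program of
  size at most $N^{1+\epsilon}$.
\end{enumerate}
\end{corollary}
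\begin{proof}
For~(a), fix an admissible $\delta$, let $h$ be a large enough multiple of
$\log N$, and use~\eqref{eq:size}. For~(b), take $\delta=1/12$,
$h=\lfloor\epsilon\log_2N/(144D)\rfloor$ and $k=36h$. The size is at most
$N^{1+\epsilon}$. For $B\leqslant(2\e D)^{-2}$ we have
$\eta\leqslant2NB^{h/24-2}$, which is at most $N^{-A}$ for small $B_0$ and
large $N$.

For~(c) we use the union bound of~\cite{KP13,Got14}. Let $d$ be the
minimum distance. If ML decoding fails, then by
Proposition~\ref{prop:switch} some cluster $K$ with $|K|\geqslant d$ has
$\ell(K)\leqslant0$. For a given $K$ this has probability at most
$B^{|K|}$. Hence $\PML\leqslant N(\e DB)^d/(1-\e DB)$, and the claim
follows from~(b).
\end{proof}

The next theorem allows an adversary who sees the channel output to alter
it.

\begin{theorem}[stability]\label{thm:stable}
In the setting of Theorem~\ref{thm:main}, assume that the minimum
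distance is at least $h$. There is a random variable $Z\geqslant0$, with
$\Pr\{Z>0\}\leqslant\eta$ and $\E Z\leqslant3h\eta/\delta$, such that for
every $\lambda'\in\R^N$ and every minimizer $\omega$ of
$\langle\lambda',\cdot\rangle$ over $\calQ_k$,
\[
\|\omega-x\|_1\leqslant Z+\frac{\|\lambda'-\lambda\|_1}{\delta\ln(1/B)}.
\]
\end{theorem}
\begin{proof}
Let $c'_v\eqdf\max\{c_v,3\}$ on $M$, and $c'_v\eqdf c_v$ elsewhere. Raising
costs does not increase supplies or decrease capacities. A violation
$(u,W)$ for $c'$ is therefore a violation for $c$, so $W\subseteq M$. On
$M$ the new supplies are $1$ and the new capacities are at least $4$. This
gives $|W|\geqslant h\geqslant2$ and $4(|W|-1)\leqslant(1+\delta)|W|$, which
is impossible. Hence $c'$ is $(h,\delta)$-positive.

Since $\calK_h(x)$ is empty, Lemma~\ref{lemma:decomposition} gives
$\langle c',\xi\rangle\geqslant0$. On $M$ we have
$c'_v-c_v\leqslant3a_v$, and $\xi\in[0,1]^N$. Therefore
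\[
0\leqslant\langle c,\xi\rangle+3a(M)
=\frac{\langle\lambda,\omega-x\rangle}{L}-\delta\|\xi\|_1+3a(M).
\]
The optimality of $\omega$ for $\lambda'$ implies
$\langle\lambda,\omega-x\rangle\leqslant\|\lambda'-\lambda\|_1$. Take
$Z\eqdf3a(M)/\delta$ and apply Lemma~\ref{lemma:union}.
\end{proof}

Rounding $\omega$ gives at most $2\|\omega-x\|_1$ wrong bits. On a fixed
BSC, with probability at least $1-\eta$, any $t$ further flips therefore
leave $O(t)$ wrong bits, for all $t$ simultaneously. With no adversary
and a constant $h$, the program has linear size and the bit error rate is
$O(hB^{\delta h/2})$.

A code with many light codewords may have $\PML$ close to $1$, and then
Theorem~\ref{thm:main} says nothing. At a lower noise level the program
still finds a nearest codeword. Here the errors may be dependent.

\begin{theorem}[nearest codeword]\label{thm:nearest}
Let $E\subseteq\calV$ be a random set with
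$\Pr\{T\subseteq E\}\leqslant p^{|T|}$ for all $T$. Assume that
$\gamma\eqdf(2\e D)^4p\leqslant\frac12$, and let $h\geqslant3$ and
$k\geqslant24h$. With probability at least
$1-2(2\e D)^2N\gamma^{(h-2)/5}$, the following holds for all $x\in\calC$.
If $y=x\oplus\one_E$ and $\lambda_v=(-1)^{y_v}(1+2^{-v-4})$, then
$\langle\lambda,\cdot\rangle$ has a unique minimizer over $\calQ_k$, and it
is a codeword nearest to $y$ in Hamming distance.
\end{theorem}
\begin{proof}
The numbers $2^{-v-4}$ have distinct subset sums, all smaller than $1$.
Hence $\langle\lambda,\cdot\rangle$ has a unique minimizer $\hat x$ over
$\calC$, and $\hat x$ is nearest to $y$. Let
$\hat E\eqdf\{v\mid\hat x_v\neq y_v\}$. Take $\delta=1/8$ and $L=1$, and let
$c_v$ be $-9/8$ on $\hat E$ and $7/8$ elsewhere. If $c$ is
$(h,\delta)$-positive, then $\hat x$ is locally optimal, and
Theorem~\ref{thm:LP} applies.

Suppose that $(u,W)$ is a violation, and put $n_1\eqdf|W\cap\hat E|$ and
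$n_0\eqdf|W|-n_1$. Then
$\frac{15}8(n_0-1)+n_1\leqslant\frac98\big(n_0+\frac{17}8n_1\big)$. As
$n_0$ and $n_1$ are integers, this gives $n_0\leqslant2n_1+2$. Let $W'$ be
the cluster obtained by adding to $W$ all components of
$E\triangle\hat E$ that meet it. Each such component $K$ has
$\hat x\oplus\one_K\in\calC$, and so $|K\cap E|\geqslant|K\cap\hat E|$.
Hence $f\eqdf|W'\cap E|\geqslant|W'\cap\hat E|\geqslant n_1$, and
\[
|W'|\leqslant n_0+2f\leqslant4f+2,\qquad h\leqslant a(W)\leqslant5f+2 .
\]
Thus, for some $f\geqslant(h-2)/5$, a cluster of size at most $4f+2$
contains $f$ nodes of $E$. This event does not depend on $x$. For a given
$f$ its probability is at most
$\sum_{j\leqslant4f+2}N(\e D)^{j-1}2^jp^f\leqslant(2\e D)^2N\gamma^f$.
Summing over $f$ proves the theorem.
\end{proof}

\section{Weaker Relaxations Do Not Suffice}\label{sec:lower}

Both constructions use the following property of random bipartite
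graphs~\cite{SS96,FMSSW07}. There are an integer $d_0$ divisible by $4$ and
a constant $\alpha_0>0$ such that, for all large even $n$, some
$(d_0,2d_0)$-regular Tanner graph on $n$ variable nodes has this
expansion: every set $S$ of at most $\alpha_0n$ variable nodes has at
least $\frac34d_0|S|$ neighboring checks. Let $\calC_0$ be its LDPC code.
It has dimension at least $n/2$ and minimum distance larger than
$\alpha_0n$.

\subsection{The Fundamental Polytope}

\begin{theorem}\label{thm:pseudo}
For every function $\psi(N)\to\infty$ there is an infinite family of LDPC
codes of bounded degree with the following properties. LP decoding over
$\calP$ corrects every pattern of at most $N/\psi(N)$ errors. For every
fixed $0<p<\frac12$, it fails on the BSC with probability tending to $1$.
\end{theorem}
\begin{proof}
The \emph{fundamental cone} consists of the vectors $\omega\geqslant0$ such
that, in each check, no coordinate exceeds the sum of the others. LP
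decoding over $\calP$ corrects an error set $E$ if and only if
$\omega(E)<\omega(\calV)/2$ for every nonzero $\omega$ in this
cone~\cite{FWK05,VK05}.

Let $m\geqslant2$. Split the bits of $\calC_0$ into $n/2$ pairs. Extend each
pair $(z_{-1},z_0)$ to a \emph{tower}, with new bits $z_1,\ldots,z_m$ and
checks $z_j=z_{j-1}\oplus z_{j-2}$. The length is $N=n(m+2)/2$, and the
degree bounds do not depend on $m$.

\emph{Worst-case errors.} Let $\omega$ lie in the cone, and let $T$ be a set
of at most $\alpha_0n$ bits of $\calC_0$. Here $\overline T$ is taken in the
graph of $\calC_0$. By Hall's theorem, each $v\in T$ can be assigned
$\frac34d_0$ of its checks so that no check is assigned twice. Summing the
cone inequalities of these pairs gives
\[
\tfrac34d_0\,\omega(T)\leqslant\tfrac14d_0\,\omega(T)
+d_0\,\omega(\overline T\setminus T),
\]
so $\omega(\overline T)\geqslant\frac32\omega(T)$. Given $E$, let $T$
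consist of the base pairs of the towers that meet $E$. Each new bit at
most doubles the total weight of a tower, so
$\omega(E)\leqslant2^m\omega(T)$. If
$2|E|(2d_0^2)^{2m+2}\leqslant\alpha_0n$, then the growth inequality can be
applied $2m+2$ times. It gives
$\omega(\calV)\geqslant(9/4)^{m+1}\omega(T)\geqslant\frac94\omega(E)$. Hence
a positive fraction of errors, depending only on $m$, is always corrected.

\emph{Random errors.} Let $f_{-1}=f_0=1$ and $f_j=f_{j-1}+f_{j-2}$. Call a
tower \emph{active} if $z_{m-1}$ and $z_m$ are flipped. Put $\omega=f_j$ on
bit $z_j$ of each active tower, and $\omega=1$ on all other bits. This
vector lies in the cone. Since $\sum_{j\leqslant m-2}f_j=f_m-1$, an active
tower contributes less than $-f_{m-1}$ to $\omega(\calV)-2\omega(E)$. Any
other tower contributes at most $m+2$. With probability at least
$1-\exp(-p^2n/16)$, at least $p^2n/4$ towers are active. Decoding then
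fails, provided that $p^2f_{m-1}\geqslant2(m+2)$, which holds for large $m$.

Finally, let $m\to\infty$. For each $m$, choose $n\geqslant m$ so large that
$1/\psi(N)$ is below the corrected fraction.
\end{proof}

\subsection{The Sherali--Adams Hierarchy}

\begin{lemma}\label{lemma:gadget}
There are constants $t\geqslant5$ and $\alpha>0$ such that, for all large
$q$ divisible by $5$, some binary $(tq/5)\times q$ matrix $H$ with row
weight $5$ and column weight $t$ has these properties:
(a)~its kernel is trivial;
(b)~for $1\leqslant j\leqslant\alpha q$, every sum of $j$ distinct rows has
weight larger than $j$.
\end{lemma}
\begin{proof}
Let the rows be the blocks of $t$ independent uniform partitions of the
columns into blocks of size $5$.

Let $\pi_w$ be the probability that a given word of weight $w\geqslant1$ is
even on all blocks of one partition. It vanishes if $w$ is odd or
$w>4q/5$. If $w\leqslant q/324$ is even, then the number of such words for a
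fixed partition is at most
\[
\binom{q/5}{w/2}16^{w/2}\leqslant(18q/w)^{w/2}\leqslant(q/w)^{3w/4}
\leqslant\binom qw^{3/4}.
\]
If $w>q/324$, compare with independent bits of mean $w/q$, which have total
weight $w$ with probability at least $1/(q+1)$. This gives
$\pi_w\leqslant(q+1)\big(\frac12+\frac12(1-2w/q)^5\big)^{q/5}
\leqslant2^{-\Omega(q)}$. In all cases
$\pi_w\leqslant\binom qw^{-\theta}$ for an absolute constant $\theta>0$. For
$t\geqslant3/\theta$, property~(a) thus fails with probability at most
$\sum_{1\leqslant w\leqslant4q/5}\binom qw^{-2}\leqslant1/q$.

The probability that some $j$ rows are supported in $3j$ columns is at most
\[
\binom{tq/5}{j}\binom{q}{3j}\Big(\frac{3j}q\Big)^{5j}
\leqslant\Big(\frac{2\e^4tj}{q}\Big)^j .
\]
For $\alpha\eqdf1/(8\e^4t)$, the sum over $1\leqslant j\leqslant\alpha q$ is
at most $1/3$. If $j$ rows cover more than $3j$ columns, then more than
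$2\cdot3j-5j=j$ columns are covered exactly once. This gives~(b).
\end{proof}

\begin{theorem}\label{thm:SA}
There are constants $C,D_0,\kappa>0$ such that the following holds. For
every $r\geqslant1$ and every even $n\geqslant Cr$ there is an LDPC code of
length $N\in[n,2n]$, with degree product at most $D_0$ and with rate and
relative distance at least $\kappa$, such that on every BSC with
$0<p<\frac12$,
\[
\Pr\{\text{LP decoding over }\SA_r\text{ fails}\}
\geqslant1-\exp\Big(-\frac{N\,p^{Cr}}{Cr}\Big).
\]
\end{theorem}
\begin{proof}
Take $H$ from Lemma~\ref{lemma:gadget} with $\alpha q\geqslant2r$ and
$q=O(r)$. Let $m\eqdf tq/5$ and $g\eqdf\lfloor n/(2m)\rfloor$. Choose
disjoint sets $I_1,\ldots,I_g$ of size $m$ inside an information set of
$\calC_0$. The code is
\[
\big\{(z^{(0)},z^{(1)},\ldots,z^{(g)})\ \big|\ z^{(0)}\in\calC_0,\
z^{(i)}\in\{0,1\}^q,\ Hz^{(i)}=z^{(0)}_{I_i}\text{ for }
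1\leqslant i\leqslant g\big\}.
\]
Its degrees are bounded and its length is $n+gq\leqslant2n$. For large $C$
we have $g=\Omega(N/r)$, so its dimension is at least $gq=\Omega(N)$. Since
$H$ has trivial kernel, every nonzero codeword has $z^{(0)}\neq0$, and the
distance exceeds $\alpha_0n$.

Fix a block $i\geqslant1$. We follow~\cite{Gri01,Sch08}. For a set $R$ of at
most $r$ bits of this block, let $\calL_R$ consist of the sums of at most $r$
rows of $H$ that are supported in $R$. The sum of two elements of $\calL_R$
is a sum of $j\leqslant2r$ distinct rows and has weight at most $r$, so
$j\leqslant r$ by Lemma~\ref{lemma:gadget}(b). Thus $\calL_R$ is a linear
space. For $R'\subseteq R$, the space $\calL_{R'}$ consists of the words of
$\calL_R$ supported in $R'$. Hence the uniform distributions on the dual
spaces $\calL_R^\perp$ have consistent marginals. They satisfy every row
supported in $R$. Each single bit is unbiased, because $\calL_R$ has no word
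of weight~$1$.

Extend these distributions by zeros outside block $i$, and add the
transmitted codeword $x$. They define a pseudo-expectation for $\SA_r$. The
resulting point equals $\frac12$ on block $i$ and agrees with $x$ elsewhere.
If all $q$ bits of the block are flipped, it costs less than $x$. This
happens in some block with probability
$1-(1-p^q)^g\geqslant1-\exp(-gp^q)$.
\end{proof}

For $r\leqslant\ln N/(2C\ln(1/p))$ the failure probability tends to $1$.
Since $\SA_{D_0k}\subseteq\calQ_k$, the order
$k=\Theta(\log N/\log(1/p))$ given by Theorem~\ref{thm:main} for small $p$
is optimal up to a constant factor.

\section{Discussion}\label{sec:discussion}

\subsection{Quantum LDPC Codes}

The usual LP decoder is known to fail for quantum codes such as the toric
code~\cite{FGL21}. Theorem~\ref{thm:nearest} provides a replacement for
all CSS codes with bounded row and column weights, when the syndrome is
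measured without error. Let $H$ be one of the two check matrices, and put
$\calC=\ker H$. Given the syndrome of an error $E$, find any word $y$ with
this syndrome. Then $y=x\oplus\one_E$ for some $x\in\calC$, and a nearest
codeword $\hat x$ gives a minimum-weight correction $y\oplus\hat x$. The
polytope does not depend on the syndrome.

Let $d$ be the quantum distance. A minimum-weight correction causes a
logical error only if some cluster of size at least $d$ has at least half
of its nodes in $E$~\cite{KP13,Got14}. This has probability at most
$N\sum_{j\geqslant d}(2\e D\sqrt p)^j$. Thus every such family with
$d=\Omega(\log N)$ has a polynomial-size LP decoder with a positive
threshold, under the noise model of Theorem~\ref{thm:nearest}.

\subsection{The Range of the Noise}

The constant $\e D$ enters the noise condition only through the number of
clusters. It can be replaced by any $\mu\geqslant\e$ such that each node
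lies in at most $\mu^{j-1}$ clusters of size $j$. Since $\delta$ may be
arbitrarily small, passing from ML decoding to LP decoding loses nothing
in the range of this union bound.

At noise levels of order $1/D$, some codes cease to be decodable
altogether. Cycle codes of $w$-regular graphs have $D=2w$, and their ML
error probability on the BSC does not vanish when $(w-1)B>1$, even if the
girth is logarithmic~\cite{DZ97}. For parity checks of weight at most $w$,
a finer count extends the union bound for ML decoding to
$(w-1)B<1$~\cite{DKP15}. Our proof does not reach this constant.

\section{Conclusions}\label{sec:conclusions}

For Tanner codes of bounded degree and $B<1/(\e D)$, a linear program of
polynomial size matches the word error probability of ML decoding up to an
inverse polynomial term. At small constant noise, logarithmic minimum
distance can therefore take the place of the girth and parity assumptions
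in~\cite{EH12}. The price is a program of size $N^{1+\epsilon}$ in place of
the fundamental polytope, for which the statement is false.

Two questions remain open. (i)~Does a program of polynomial size match ML
decoding for all LDPC codes with check weight $w$ whenever $(w-1)B<1$?
(ii)~Can a program of linear size, outside the Sherali--Adams hierarchy,
give a positive word error threshold for every asymptotically good family
of LDPC codes?

\end{document}
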